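# A Short Proof that Secret Randomized Response Is Optimal for Positive Distributions in the Low-Privacy Regime

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lopuhaä-Zwakenberg and Goseling introduced secret randomized response (SRR) for releasing data $X=(S,U)$ while keeping $S$ locally differentially private under every distribution of $X$. They showed that SRR maximizes mutual information under this constraint when the privacy parameter $\varepsilon$ is large. Their proof determines generators of a polyhedral cone and then solves a linear program and its dual. We give a direct proof from one partial derivative and the triangle inequality. Like theirs, it needs finite alphabets, at least two sensitive values, and a positive input distribution. Under these assumptions it also yields an explicit threshold for $\varepsilon$, and uniqueness up to relabeling and splitting of outputs. The published statement omits positivity and is false without it, so we determine exactly which distributions with zeros still satisfy it. We also shorten the proofs of the same authors' theorems on conditional projections of Rényi balls and on polyhedral approximation.

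**Keywords:** local differential privacy; randomized response; mutual information; Rényi divergence

## 1. Introduction

A user holds a record $X=(S,U)$ from a finite alphabet $\mathcal X=\mathcal S\times\mathcal U$ and sends a randomized report $Y$ to an untrusted aggregator. Only $S$ is sensitive. The report should retain as much mutual information $I_P(X;Y)$ as possible when $X$ has distribution $P$, subject to

$$\mathbb P(Y=y\mid S=s)\le e^{\varepsilon}\,\mathbb P(Y=y\mid S=s')\qquad\text{for all }y,s,s'.\tag{1}$$

Both sides of (1) depend on the distribution of $X$. Robust local differential privacy (RLDP), as developed by Lopuhaä-Zwakenberg and Goseling [1], imposes (1) for all distributions in a set $\mathcal F$.

Our subject is the optimality theorem of [1] (Theorem 4 there). It is the one result in that paper that identifies an optimum among all RLDP mechanisms, and it has the longest proof. It says that if $\mathcal F$ is the whole simplex, then secret randomized response (SRR) maximizes $I_P(X;Y)$ for all sufficiently large $\varepsilon$. The theorem is printed for every $P$, but its proof uses that $|\mathcal S|\ge2$ and that $P$ is *positive*, i.e., $P_x>0$ for all $x$. Neither assumption can simply be dropped.

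The idea of the new proof is that every row of a private mechanism is a multiple of a row of SRR plus a nonnegative remainder. Each unit of remainder raises $H(X\mid Y)$ by at least a constant that does not depend on $\varepsilon$. The remainder also displaces some weight from the rows of SRR, but the entropy saved per unit tends to zero as $\varepsilon$ grows. For large $\varepsilon$, it is therefore best to have no remainder.

We make the following contributions:

1. We prove the optimality theorem for $|\mathcal S|\ge2$ and positive $P$ without extreme rays, linear programming, or a dual solution (Theorem 1). The proof also identifies all maximizers.
2. Under the same assumptions, we show that $e^\varepsilon\ge(5/p)\log(e/p)$ suffices, where $p=\min_xP_x$ (Proposition 1).
3. For $|\mathcal S|\ge2$, we decide the published statement for every $P$ that is not positive (Proposition 2). Hence it is proved here for every $P$ for which it is true.
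4. We give short proofs of the two other theorems of [1] that have long proofs, on conditional projections and on polyhedral approximation (Theorems 2 and 3).

Section 2 compares our argument with earlier ones, and Section 3 fixes notation. Section 4 contains the complete proof of the optimality theorem. Section 5, which is independent of Section 4, treats the two other theorems, and Section 6 concludes. The two propositions are proved in Appendix A and are not needed for any of the theorems.

## 2. Related Work

### 2.1. Proofs by Linear Programming

Kairouz, Oh and Viswanath [2] proved that randomized response maximizes mutual information under ordinary local differential privacy (LDP), for positive $P$ and large $\varepsilon$. This is the case $|\mathcal U|=1$ of Theorem 1. They reduce the problem to a linear program over exponentially many staircase patterns and construct a dual solution.

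The proof in [1], like that of its precursor [3], adapts this method. It finds generators for the cone of admissible rows, reduces the problem to a linear program over them, and writes down a dual vector in terms of three rational functions of $e^\varepsilon$. It then checks feasibility by an asymptotic expansion; see Appendix A.6 of [1]. We know of no proof for SRR by another method. Our argument uses none of these steps and no result from [1–3].

For ordinary LDP and uniform $P$, Wang et al. [4] found an optimal mechanism for every $\varepsilon$, starting from the staircase reduction. The recent frameworks of Nam, Park and Lee [5] and of Ravi [6] also work with extremal mechanisms and linear programs.

### 2.2. Sources of the Ingredients

Writing the utility as a sum of a homogeneous function over rows is taken from [2]. Alvim et al. [7] bound min-entropy leakage by sorting outputs according to their most likely input and comparing the other entries with the largest one through a graph distance. We borrow both ideas. SRR is the tight-constraints mechanism of ElSalamouny, Chatzikokolakis and Palamidessi [8] for a complete multipartite graph. They showed that such mechanisms maximize the probability of a correct guess for a region of priors.

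For those objectives, outputs that lead to the same guess can be merged without loss. For mutual information they cannot, and we use the derivative bound (7) instead. Inequality (9) is the standard estimate for diagonally dominant matrices; see [9]. The normalization in Section 5.1 is the device behind Sibson's identity [10].

## 3. Model and Preliminaries

As in [1], let $a_1=|\mathcal S|$, $a_2=|\mathcal U|$ and $a=a_1a_2$, and let $\mathcal P_{\mathcal X}$ be the set of distributions on $\mathcal X$. We call the sets $\{s\}\times\mathcal U$ *blocks*. We write $\mathbf 1_A$ for the indicator vector of $A\subset\mathcal X$, and $\mathbf 1_x$ for that of $\{x\}$. Inequalities between vectors are coordinatewise, and logarithms are natural.

A mechanism $Q$ with a finite output alphabet is a family of rows $Q_y=(Q_{y|x})_{x\in\mathcal X}\ge0$ with $\sum_yQ_y=\mathbf 1_{\mathcal X}$. Zero rows are discarded. To *split* an output is to replace its row by several positive multiples of it that sum to it.

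**Definition 1** ([1]). A mechanism is *$(\varepsilon,\mathcal F)$-RLDP* if (1) holds under every distribution in $\mathcal F$, whenever both conditional probabilities are defined.

Let $\varepsilon>0$ and $\delta=e^{-\varepsilon}$. As noted in [1], $Q$ is $(\varepsilon,\mathcal P_{\mathcal X})$-RLDP if and only if each of its rows $q$ satisfies

$$q_{s',u'}\ge\delta\,q_{s,u}\qquad\text{for all }s\ne s'\text{ and all }u,u'.\tag{2}$$

Indeed, (2) is (1) for the uniform distribution on $\{(s,u),(s',u')\}$, and averaging (2) over $u$ and $u'$ gives (1) for any distribution. If $a_1=1$, the condition is empty and one can release $X$ itself.

For $x\in\mathcal X$, define $v^x\in\mathbb R^{\mathcal X}$ by

$$v^x_z=\begin{cases}1,&\text{if }z=x,\\ \delta,&\text{if }z\text{ and }x\text{ lie in different blocks},\\ \delta^2,&\text{otherwise}.\end{cases}\tag{3}$$

The number $\eta=\|v^x-\mathbf 1_x\|_1=(a-a_2)\delta+(a_2-1)\delta^2$ does not depend on $x$. Put $\theta=1/(1+\eta)$. Since $v^x_z=v^z_x$,

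$$\sum_x\theta v^x=\mathbf 1_{\mathcal X}.\tag{4}$$

**Definition 2** ([1]). *Secret randomized response* is the mechanism with rows $\theta v^x$, $x\in\mathcal X$.

Of two coordinates of $v^x$ in different blocks, one equals $\delta$ and the other lies in $\{1,\delta,\delta^2\}$. Hence SRR satisfies (2).

Fix $P\in\mathcal P_{\mathcal X}$, and let $H_Q$ denote $H(X\mid Y)$ under the mechanism $Q$. Maximizing $I_P(X;Y)=H(X)-H_Q$ amounts to minimizing

$$H_Q=\sum_yh(Q_y),\qquad\text{where}\quad h(q)=\sum_zP_zq_z\log\frac{\langle P,q\rangle}{P_zq_z}.\tag{5}$$

Terms with $P_zq_z=0$ are zero. On $\mathbb R^{\mathcal X}_{\ge0}$, the function $h$ is continuous and nonnegative. It satisfies $h(tq)=th(q)$ for $t\ge0$, and $h(\mathbf 1_x)=0$.

## 4. Optimality of Secret Randomized Response

### 4.1. Positive Distributions

**Theorem 1.** *Let $a_1\ge2$ and let $P$ be positive. There is an $\varepsilon_0$ such that, for all $\varepsilon\ge\varepsilon_0$, SRR maximizes $I_P(X;Y)$ among all $(\varepsilon,\mathcal P_{\mathcal X})$-RLDP mechanisms. For these $\varepsilon$, every maximizer arises from SRR by splitting and relabeling outputs.*

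**Proof.** Let $Q$ be $(\varepsilon,\mathcal P_{\mathcal X})$-RLDP. Put $p=\min_xP_x$ and $c=p\log2$.

*Step 1: each row dominates a multiple of a row of SRR.* Let $t_y$ be the largest entry of $Q_y$, and choose a position $x(y)$ where it occurs. By (2), the entries outside the block of $x(y)$ are at least $\delta t_y$. Such entries exist because $a_1\ge2$, so by (2) again, the entries inside that block are at least $\delta^2t_y$. Thus

$$Q_y=t_yv^{x(y)}+r_y,\qquad r_y\ge0.\tag{6}$$

*Step 2: the remainder costs entropy.* If $q$ is a positive vector, $z\ne x$ and $q_z\le q_x$, then

$$\frac{\partial h}{\partial q_z}(q)=P_z\log\frac{\langle P,q\rangle}{P_zq_z}\ge P_z\log\Big(1+\frac{p}{P_z}\Big)\ge c.\tag{7}$$

Here we used $\langle P,q\rangle\ge P_zq_z+P_xq_x\ge(P_z+p)q_z$, and $\log(1+t)\ge t\log2$ for $t\in[0,1]$.

Along the segment from $t_yv^{x(y)}$ to $Q_y$, coordinate $x(y)$ stays equal to $t_y$. The other coordinates are nondecreasing and at most $t_y$. Integrating (7) therefore gives $h(Q_y)\ge t_yh(v^{x(y)})+c\|r_y\|_1$. Let $m_x=\sum_{y:\,x(y)=x}t_y$ and $r=\sum_yr_y$. As the $r_y$ are nonnegative, summing over $y$ yields

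$$H_Q\ge\sum_xm_xh(v^x)+c\|r\|_1.\tag{8}$$

*Step 3: the remainder controls the weights.* Since $\|v^x-\mathbf 1_x\|_1=\eta$, the triangle inequality gives

$$\Big\|\sum_xd_xv^x\Big\|_1\ge(1-\eta)\|d\|_1\qquad\text{for all }d\in\mathbb R^{\mathcal X}.\tag{9}$$

Take $d_x=\theta-m_x$. Summing (6) over $y$ and comparing with (4), we find $r=\sum_xd_xv^x$. Put $M=\max_xh(v^x)$, and subtract $H_{\mathrm{SRR}}=\sum_x\theta h(v^x)$ from (8). If $\eta<1$, we obtain

$$H_Q-H_{\mathrm{SRR}}\ \ge\ c\|r\|_1-M\|d\|_1\ \ge\ \Big(c-\frac{M}{1-\eta}\Big)\|r\|_1.\tag{10}$$

The factor in parentheses does not depend on $Q$. As $\varepsilon\to\infty$ we have $v^x\to\mathbf 1_x$, so $\eta\to0$ and $M\to0$, while $c>0$ is fixed. For all large $\varepsilon$ the factor is thus positive, and $H_Q\ge H_{\mathrm{SRR}}$.

Equality forces $r=0$. Then every $r_y$ vanishes, and $m_x=\theta$ for all $x$ by (9). This says that $Q$ is SRR with its outputs split and relabeled. $\square$

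The proof works as soon as $M<c(1-\eta)$. Estimating $M$ gives the following threshold; see Appendix A.1.

**Proposition 1.** *Under the assumptions of Theorem 1, with $p=\min_xP_x$, one can take*

$$\varepsilon_0=\log\Big(\frac5p\log\frac ep\Big).$$

### 4.2. Distributions with Zeros

Positivity is assumed in [2]. In [1] it is not stated, but it is used in the strict inequality after Equation (A138). The next example shows that the statement itself needs a restriction on $P$.

**Example 1.** Let $a_1=3$, $a_2=1$ and $P=(\frac12,\frac12,0)$. On the first two inputs, SRR acts as binary randomized response followed by an erasure of probability $1/(e^\varepsilon+2)$. Now let $Q$ treat the third input as the first and apply binary randomized response without erasure. Then $Q$ satisfies (2), and its mutual information is $(e^\varepsilon+2)/(e^\varepsilon+1)$ times that of SRR, which is positive. So SRR is not optimal for any $\varepsilon>0$.

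The following proposition, proved in Appendix A.2, settles all distributions not covered by Theorem 1.

**Proposition 2.** *Let $a_1\ge2$ and suppose that $P$ is not positive. For all sufficiently large $\varepsilon$, SRR maximizes $I_P(X;Y)$ among $(\varepsilon,\mathcal P_{\mathcal X})$-RLDP mechanisms in these two cases:*

1. *$P$ is a point mass;*
2. *$a_1=2$ and the support of $P$ consists of one point in each block.*

*In every other case, SRR is strictly suboptimal for all sufficiently large $\varepsilon$.*

## 5. Smaller Uncertainty Sets

For smaller $\mathcal F$, the mechanisms of [1] are built from the conditional projections

$$\mathcal F_{\mathcal U|s}=\{P_{\mathcal U|s}:P\in\mathcal F,\ P_s>0\},$$

where $P_s=\sum_uP_{s,u}$ and $P_{\mathcal U|s}=(P_{s,u}/P_s)_{u\in\mathcal U}$. We now reprove the two theorems on which that construction rests.

### 5.1. Conditional Projection of a Rényi Ball

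For $\alpha\in(0,\infty)\setminus\{1\}$, the Rényi divergence is

$$D_\alpha(\hat P\|P)=\frac1{\alpha-1}\log\sum_{x:\,\hat P_x>0}\hat P_x^\alpha P_x^{1-\alpha},\tag{11}$$

and $D_1$ is the Kullback–Leibler divergence. By Jensen's inequality $D_\alpha$ takes values in $[0,\infty]$, and it vanishes when its arguments agree.

**Theorem 2** (Theorem 1 of [1]). *Let $\alpha\in(0,\infty)$, $B\in[0,\infty)$ and $\mathcal F=\{P\in\mathcal P_{\mathcal X}:D_\alpha(\hat P\|P)\le B\}$. Let $\rho=\hat P_s>0$ and $\kappa=(\alpha-1)/\alpha$. Suppose that $e^{\kappa B}>1-\rho$, and put*

$$B_s=\begin{cases}\dfrac1\kappa\log\dfrac{e^{\kappa B}-(1-\rho)}{\rho},&\text{if }\alpha\ne1,\\[2mm] B/\rho,&\text{if }\alpha=1.\end{cases}$$

*Then $\mathcal F_{\mathcal U|s}=\{R\in\mathcal P_{\mathcal U}:D_\alpha(\hat P_{\mathcal U|s}\|R)\le B_s\}$.*

The condition $e^{\kappa B}>1-\rho$ only says that $B_s$ is defined. It is implicit in [1] and automatic for $\alpha\ge1$. The four lemmas of the original proof are replaced by the identity (12).

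**Proof.** Fix $R\in\mathcal P_{\mathcal U}$, let $\Delta=D_\alpha(\hat P_{\mathcal U|s}\|R)$, and first suppose that $\Delta<\infty$. Collapse the block $\{s\}\times\mathcal U$ to one point $*$. Distributions $P$ with $P_s>0$ and $P_{\mathcal U|s}=R$ correspond bijectively to distributions $\bar P$ on the collapsed alphabet with $\bar P_*>0$. One such distribution $\pi$ is given by

$$Z=1-\rho+\rho e^{\kappa\Delta},\qquad \pi_*=\rho e^{\kappa\Delta}/Z,\qquad \pi_x=\hat P_x/Z\quad(x\ne *).$$

For $\alpha\ne1$, the block contributes $\rho^\alpha P_s^{1-\alpha}e^{(\alpha-1)\Delta}=(Z\pi_*)^\alpha\bar P_*^{1-\alpha}$ to the sum in (11). Every other term equals $(Z\pi_x)^\alpha\bar P_x^{1-\alpha}$. Hence

$$D_\alpha(\hat P\|P)=g(\Delta)+D_\alpha(\pi\|\bar P),\qquad g(\Delta)=\tfrac1\kappa\log\big(1-\rho+\rho e^{\kappa\Delta}\big).\tag{12}$$

For $\alpha=1$ we have $Z=1$, and the block contributes $\rho\Delta+\rho\log(\rho/P_s)$ to $D_1(\hat P\|P)$. So (12) holds with $g(\Delta)=\rho\Delta$.

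In both cases the minimum over $P$ is $g(\Delta)$, attained at $\bar P=\pi$. Thus $R\in\mathcal F_{\mathcal U|s}$ if and only if $g(\Delta)\le B$. Since $g$ is strictly increasing and $g(B_s)=B$, this is equivalent to $\Delta\le B_s$.

Finally, let $\Delta=\infty$ and $P_{\mathcal U|s}=R$. If $\alpha\ge1$, then $D_\alpha(\hat P\|P)=\infty$. If $\alpha<1$, the block contributes zero to the sum in (11), and Hölder's inequality bounds the rest by $(1-\rho)^\alpha<e^{(\alpha-1)B}$. Either way $P\notin\mathcal F$, so $R$ lies in neither set. $\square$

### 5.2. Polyhedral Approximation

The next theorem is proved in [1] by linear programming duality. It suffices to list the vertices of the enclosing simplex.

**Theorem 3** (Theorem 2 of [1]). *Let $\mathcal F\subset\mathcal P_{\mathcal X}$, and let $L_{u|s}$ be numbers with $R_u\ge L_{u|s}$ for all $R\in\mathcal F_{\mathcal U|s}$. Suppose that every row $q$ of a mechanism $Q$ satisfies, for all $s_1,s_2,u_1,u_2$,*

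$$q_{s_1,u_1}+\sum_uL_{u|s_1}(q_{s_1,u}-q_{s_1,u_1})\le e^\varepsilon\Big(q_{s_2,u_2}+\sum_uL_{u|s_2}(q_{s_2,u}-q_{s_2,u_2})\Big).\tag{13}$$

*Then $Q$ is $(\varepsilon,\mathcal F)$-RLDP.*

**Proof.** In $\mathbb R^{\mathcal U}$, put $q_s=(q_{s,u})_u$, $L_s=(L_{u|s})_u$ and $R^{s,u}=L_s+(1-\sum_{u'}L_{u'|s})\mathbf 1_u$. Then (13) reads

$$\langle R^{s_1,u_1},q_{s_1}\rangle\le e^\varepsilon\langle R^{s_2,u_2},q_{s_2}\rangle.$$

For $R\in\mathcal F_{\mathcal U|s}$, the vector $R-L_s$ is nonnegative with sum $1-\sum_uL_{u|s}$. So $R$ is a convex combination of the $R^{s,u}$. Averaging over $u_1$ and $u_2$ gives $\langle P_{\mathcal U|s_1},q_{s_1}\rangle\le e^\varepsilon\langle P_{\mathcal U|s_2},q_{s_2}\rangle$ for every $P\in\mathcal F$ with $P_{s_1},P_{s_2}>0$. This is (1). $\square$

## 6. Conclusions and Future Work

For a positive distribution and at least two sensitive values, the optimality of SRR at large $\varepsilon$ follows by comparing each row of a competing mechanism with one row of SRR. The comparison needs no description of the extremal mechanisms, and it also gives uniqueness and an explicit threshold. That threshold is only a sufficient condition. We leave open the exact threshold for a given $P$ and the form of the optimal mechanism just below it.

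## Appendix A. Proofs

### Appendix A.1. Proof of Proposition 1

Let $\ell=\log(1/p)$. The formula for the derivative in (7) shows that $h$ is nondecreasing in every coordinate. Let $w$ equal $1$ at $x$ and $\delta$ elsewhere. Then $v^x\le w$ and $\langle P,w\rangle\le\min\{1,P_x+\delta\}$, so

$$h(v^x)\le h(w)\le P_x\log\Big(1+\frac\delta{P_x}\Big)+\sum_{z\ne x}\delta P_z\log\frac1{\delta P_z}\le\delta(1+\varepsilon+\ell).$$

Moreover, $c\eta\le pa\delta\log2\le\delta\log2$. Therefore

$$M+c\eta\le e^{-\varepsilon}(1+\log2+\varepsilon+\ell),$$

and the right side decreases in $\varepsilon>0$. If $e^{\varepsilon_0}=5(1+\ell)/p$, then $\varepsilon_0\le\log5+2\ell$. For all $\varepsilon\ge\varepsilon_0$ it follows that

$$M+c\eta\le p\,\frac{1+\log10+3\ell}{5(1+\ell)}\le p\,\frac{1+\log10}{5}<0.67\,p<c.$$

Hence $\eta<1$ and the factor in (10) is positive. $\square$

### Appendix A.2. Proof of Proposition 2

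In case 1, every mechanism has mutual information zero.

In case 2, restrict all mechanisms to the two points of the support. Every row of SRR becomes a multiple of $(1,\delta)$ or of $(\delta,1)$. Merging proportional rows does not change (5), and since the rows sum to $(1,1)$, both merged rows have weight $1/(1+\delta)$. The result is SRR for $a_1=2$, $a_2=1$. Every restricted competitor still satisfies (2), so Theorem 1 applies.

In all other cases, there is a point $z$ with $P_z=0$ such that the complement $A$ of its block contains at least two support points:

- If some block misses the support, take $z$ in that block.
- If all blocks meet the support and $a_1\ge3$, take any $z$ with $P_z=0$.
- If all blocks meet the support and $a_1=2$, the support has at least three points. A block with the fewest support points contains a zero $z$, and the other block contains at least two support points.

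The function $h$ is still nondecreasing in each coordinate, so $h(v^z)\ge\delta h(\mathbf 1_A)$. Here $h(\mathbf 1_A)>0$ does not depend on $\varepsilon$.

Choose $x\ne z$, in the block of $z$ if $a_2\ge2$. Let $q$ be $v^x$ with coordinate $z$ raised to $1$. Then $h(q)=h(v^x)$, because $P_z=0$. If $a_2\ge2$, the entries of $q$ equal $\delta$ outside one block and lie in $\{\delta^2,1\}$ inside it. If $a_2=1$, they all lie in $\{\delta,1\}$. Either way, $q$ satisfies (2).

As $\varepsilon\to\infty$, we have $\|q-v^x-v^z\|_1=O(\delta)$. By (9), the vectors $v^w$, $w\in\mathcal X$, form a basis for large $\varepsilon$, and

$$q=v^x+v^z+\sum_w\lambda_wv^w,\qquad\|\lambda\|_1=O(\delta).$$

Let $Q$ consist of the row $q/2$ and the rows

$$\Big(\theta-\tfrac12\mathbf 1_{\{x,z\}}(w)-\tfrac12\lambda_w\Big)v^w,\qquad w\in\mathcal X.$$

These rows sum to $\mathbf 1_{\mathcal X}$ by (4). Since $\theta\to1$, their coefficients are positive for large $\varepsilon$, so $Q$ is an $(\varepsilon,\mathcal P_{\mathcal X})$-RLDP mechanism. Finally,

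$$2(H_Q-H_{\mathrm{SRR}})=-h(v^z)-\sum_w\lambda_wh(v^w)\le-\delta h(\mathbf 1_A)+O(\delta M).$$

This is negative for large $\varepsilon$, because $M=\max_wh(v^w)\to0$. $\square$

## References

1. Lopuhaä-Zwakenberg, M.; Goseling, J. Mechanisms for robust local differential privacy. *Entropy* **2024**, *26*, 233.
2. Kairouz, P.; Oh, S.; Viswanath, P. Extremal mechanisms for local differential privacy. *J. Mach. Learn. Res.* **2016**, *17*, 492–542.
3. Lopuhaä-Zwakenberg, M.; Goseling, J. The privacy-utility tradeoff of robust local differential privacy. *arXiv* **2021**, arXiv:2101.09139.
4. Wang, S.; Huang, L.; Wang, P.; Nie, Y.; Xu, H.; Yang, W.; Li, X.-Y.; Qiao, C. Mutual information optimally local private discrete distribution estimation. *arXiv* **2016**, arXiv:1607.08025.
5. Nam, S.-H.; Park, H.-Y.; Lee, S.-H. Optimal privacy-utility trade-offs in LDP: Functional and geometric perspectives. *arXiv* **2026**, arXiv:2605.02319.
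6. Ravi, N. Structure and complexity of optimal locally private channels for M-ary hypothesis testing. *arXiv* **2026**, arXiv:2612.28090.
7. Alvim, M.S.; Andrés, M.E.; Chatzikokolakis, K.; Palamidessi, C. On the relation between differential privacy and quantitative information flow. *arXiv* **2011**, arXiv:1109.6761.
8. ElSalamouny, E.; Chatzikokolakis, K.; Palamidessi, C. A differentially private mechanism of optimal utility for a region of priors. In *Principles of Security and Trust (POST 2013)*; Springer: Berlin/Heidelberg, Germany, 2013.
9. Varah, J.M. A lower bound for the smallest singular value of a matrix. *Linear Algebra Appl.* **1975**, *11*, 3–5.
10. Sibson, R. Information radius. *Z. Wahrscheinlichkeitstheorie Verw. Geb.* **1969**, *14*, 149–160.
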